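# A Sharp Approximation Threshold for the Metric Heterogeneous Minimum Spanning Forest Problem with Comparable Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*—The heterogeneous minimum spanning forest problem asks for $k$ disjoint rooted trees that cover a set of targets, each tree having its own cost function. We study how the approximability of the metric problem depends on the ratios between these functions. Call a sequence of cost functions a $\rho$-chain if, between targets, each is at most $\rho$ times every later one. Given a partition of the functions into $p$ such chains, we obtain approximation ratio $(2+o(1))\,p\ln\rho$ as $\rho\to\infty$, for any number of trees and targets. For every fixed $p$ this is optimal, including the constant 2, unless P=NP. The order $p\log 2\rho$ is optimal for all $p$ and $\rho$, and the same holds for the metric heterogeneous traveling salesman problem. Assuming P≠NP, we also characterize the classes defined by pairwise ratio bounds on which these problems have a constant ratio independent of $k$.

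## I. INTRODUCTION

The heterogeneous minimum spanning forest problem (HMSF) comes from the work of Yadlapalli et al. [1] on routing vehicles with different travel costs. Zhang and Sun [2] showed that it is NP-hard for two trees and proposed to analyze its approximability. Its counterpart with tours in place of trees is the heterogeneous traveling salesman problem (HTSP). Throughout this paper, costs are symmetric and satisfy the triangle inequality.

For unrelated costs the known ratios grow with the fleet. HTSP with two vehicles has a 3-approximation [3]. Ratios linear in $k$ are known for covering targets by trees in $k$ metrics [4] and for the analogous problem with monotone submodular costs [5]. A ratio independent of $k$ is known for *monotone* fleets, where $w_1\le\dots\le w_k$ between targets: Rathinam et al. [6], extending [7], gave a 2-approximation for HTSP. Monotonicity is fragile, since a faster vehicle often turns less sharply. If it holds only up to a factor $\rho$, replacing the costs by their running maxima gives a ratio linear in $\rho$. We know of no better earlier bound in terms of $\rho$ for general metrics.

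This paper asks which fleets admit a ratio independent of their size, and how small that ratio can be. We prove three results. The lower bounds assume P≠NP.

1. If the fleet is given as $p$ chains, each monotone up to a factor $\rho$, then HMSF and HTSP have ratio $2p(\ln\rho+O(\ln\ln 3\rho))$. For ratio $O(p\log 2\rho)$ it suffices that among any $p+1$ vehicles some two satisfy $w_j\le\rho w_i$ between targets (Theorem 1).
2. For HMSF and every fixed $p$, the leading term $2p\ln\rho$ is optimal. For both problems, the order $p\log 2\rho$ is optimal for all $p$ and $\rho$ (Theorem 2).
3. A class of fleets defined by bounds $w_i\le\rho_{ij}w_j$ between targets has a constant ratio if and only if these bounds imply the second condition in item 1 for some constants $p$ and $\rho$ (Theorem 3 and Corollary 1).

A single chain already covers natural non-monotone fleets. One example is vehicles of arbitrary speeds whose distances lie between $d$ and $\rho d$ for a common metric $d$. Another is reversible vehicles with arbitrary turning radii, prescribed headings at the targets, and speeds within a factor $\rho$.

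The algorithm builds on iterative randomized rounding [8] and on the method of sampling trees and then reconnecting the missed nodes [9], [10]. With heterogeneous costs, reconnection can be arbitrarily expensive, because the neighbor of a missed node may belong to an unsuitable vehicle. We avoid this by using one part of each target's fractional assignment to serve it and another part to pay for reconnection. The lower bound builds on the set cover reductions of Feige [11] and Moshkovitz [12], with penalties in the manner of Guha and Khuller [13]. Its main additional step is a coupling argument that yields the full factor $p$.

## II. NOTATION

An instance has a set $V$ of *targets* and $k$ *vehicles*. Vehicle $i$ has a root $r_i\notin V$ and a symmetric cost function $w_i$ on $V\cup\{r_i\}$ that satisfies the triangle inequality. Costs are non-negative rationals, and zero costs are allowed.

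A *spanning forest* consists of disjoint trees $T_1,\dots,T_k$ covering $V$, where $T_i$ contains $r_i$ and otherwise only targets. A tree may be just its root. HMSF minimizes $\sum_i w_i(T_i)$. HTSP is the same problem with a tour through $r_i$ in place of $T_i$. Its optimum lies between the HMSF optimum and twice that value.

For a rational $\rho\ge1$, put
$$N(i)=\{j:\ w_j(u,v)\le\rho\,w_i(u,v)\text{ for all }u,v\in V\}.$$
Note that $i\in N(i)$ and that root edges are not compared. A *$\rho$-chain* is an ordered set of vehicles in which $j\in N(i)$ whenever $j$ precedes $i$. Vehicles $i,j$ are *comparable* if $j\in N(i)$ or $i\in N(j)$. The *$\rho$-width* is the largest number of pairwise incomparable vehicles. A union of $p$ such chains has $\rho$-width at most $p$.

A *ratio table* is a square matrix $R=(\rho_{ij})$ whose entries are positive rationals or $\infty$, with $\rho_{ii}=1$ and $\rho_{il}\le\rho_{ij}\rho_{jl}$. The last condition says that implied bounds are recorded in the table. An instance *obeys* $R$ if $w_i\le\rho_{ij}w_j$ between targets whenever $\rho_{ij}<\infty$. Let $h(R)$ be the largest $m$ for which there are $m$ indices with $\rho_{ij}>2^m$ for all distinct $i,j$ among them.

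We write $\delta(S)$ for the set of edges with exactly one end in $S$. The proofs use five published results.

**(F1)** [14]. In a multigraph with all degrees even, the edges at a node $v$ can be paired so that replacing each pair $uv,vu'$ by $uu'$ preserves the edge-connectivity between every two nodes other than $v$.

**(F2)** [15], [16]. Take a digraph with root $r$ and non-negative integer arc weights, in which the in-weight is at least the out-weight at every other node. For every positive integer $K$, one can find in polynomial time a family of out-arborescences rooted at $r$, not necessarily spanning, with multiplicities summing to $K$. Each arc is used at most as often as its weight. Each node $v$ is covered at least $\min\{K,F_v\}$ times, where $F_v$ is the maximum flow value from $r$ to $v$.

**(F3)** [17]. If a graph has independence number at most $p$ and non-negative node weights $x_i$ of total $M$, then $\sum_i x_i^2+2\sum_{\{i,j\}\text{ an edge}}x_ix_j\ge M^2/p$.

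**(F4)** [18], [19]; see [11] for regularity. A *label cover* instance is a biregular bipartite graph with left alphabet $\Sigma$, right alphabet $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ on each edge. A labeling satisfies $e$ if $\pi_e$ maps the left label to the right label. For every fixed $s\in(0,1/2]$, 3-SAT reduces in polynomial time to distinguishing satisfiable instances from those in which every labeling satisfies at most a fraction $s$ of the edges. The alphabet sizes and degrees are at most $(1/s)^{O(1)}$.

**(F5)** [20]. For every fixed $p\ge4$, 3-SAT reduces in polynomial time to the following problem. Given a node-weighted $p$-partite $p$-uniform hypergraph, its parts, and $K>0$, distinguish minimum vertex cover weight at most $K$ from weight at least $pK/4$.

## III. PROOF

Parts A–C give the algorithm. Parts D and E give the matching lower bounds, and Part F treats ratio tables.

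### A. Trees from a fractional solution

The algorithm maintains a connected graph $G_i$ containing $r_i$ for each vehicle. Initially $G_i$ is just the root. Let $U$ be the set of targets in none of these graphs. For targets $u,v$ define the residual costs
$$d_i(u,v)=w_i(u,v),\qquad d_i(r_i,v)=\min_{u\in G_i}w_i(u,v).$$
They satisfy every triangle inequality whose middle node is a target. Let $L$ be the optimum of the linear program
$$
\begin{aligned}
\min\ \ &\sum_i d_i\cdot y^i\\
\text{s.t.}\ \ &\sum_i x_i(v)=1 &&(v\in U),\\
&y^i(\delta(S))\ge x_i(v) &&(v\in S\subseteq U,\ 1\le i\le k),\\
&x,y\ge0,
\end{aligned}\tag{1}
$$
where $y^i$ is indexed by the edges on $U\cup\{r_i\}$. It is solvable in polynomial time by minimum cut separation. Its initial value $L_0$ is at most the HMSF optimum. Also, $2L_0$ is at most the HTSP optimum, because a tour crosses each relevant cut twice.

The first lemma is standard; compare [21], [22].

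**Lemma 1**: Let $d$ be a non-negative cost function on $U\cup\{r\}$ that satisfies the triangle inequalities with middle node in $U$. Let $U'\subseteq U$. Let $y\ge0$ and $\xi:U'\to[0,1]$ be rational, with $y(\delta(S))\ge\xi(v)$ whenever $S\subseteq U$ and $v\in S\cap U'$.

(a) Some $y'$ supported on the edges of $U'\cup\{r\}$ satisfies the same inequalities and has $d\cdot y'\le d\cdot y$.

(b) In polynomial time one can list a distribution over trees $T$ that contain $r$ and lie in $U'\cup\{r\}$, such that $\Pr[v\in T]\ge\xi(v)$ for $v\in U'$ and $\mathbb E\,d(T)\le2\,d\cdot y$.

**Proof**: (a) Scale $y$ to even integers and regard it as a multigraph. Apply (F1) to each node of $U\setminus U'$, discarding loops, and scale back. Connectivities from $r$ to $U'$ are preserved, and the cost does not increase.

(b) Compute a cheapest such $y'$ by linear programming, and choose $K$ so that $Ky'$ is integral. Replace each edge $e$ by two opposite arcs of weight $Ky'_e$. Apply (F2), divide the multiplicities by $K$, and ignore directions. □

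### B. Rounding in phases

For a vector $x$ indexed by vehicles, write $x(A)=\sum_{i\in A}x_i$. Let $a,b>0$. The fleet has an *$(a,b)$-rule* if, for every probability vector $x$ on the vehicles, we can find in polynomial time sets $A,B$ with
$$x(B)\ge b,\qquad x(A\cap N(i))\ge a\quad\text{for every }i\in B.\tag{2}$$
The rule is *exclusive* if in addition $A\subseteq N(i)$ for every $i\in B$.

Fix a rule and a positive integer $\gamma$. A *phase* starts by computing an optimal solution $(x,y)$ of (1). For each $v\in U$ it applies the rule to $(x_i(v))_i$ and obtains sets $A_v,B_v$. The set $U$ and the costs $d_i$ are not updated until the phase ends.

A *pair* is $(i,v)$ with $v\in U$ and $i\in B_v$. It is *open* as long as $v$ lies in no $G_j$ with $j\in N(i)$, and *closed* afterwards.

The phase has $\gamma$ steps for each vehicle, in any fixed order. A step for vehicle $j$ applies Lemma 1(b) to $d_j$, $y^j$, $\xi=x_j$ and
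$$U'=\{v\in U:\ j\in A_v\text{ and some pair }(i,v)\text{ is open}\}.$$
It selects one tree from the distribution, as specified in the proof of Lemma 3, and adds it to $G_j$. Each root edge is replaced by the edge that attains its residual cost.

Under an exclusive rule, all pairs of a target close as soon as the target is taken. Thus no target is taken twice, and the graphs $G_i$ remain disjoint trees.

To account for the missed targets, at the start of the phase we also apply Lemma 1(b) to $d_i$, $y^i$, $x_i$ and $\{v:i\in B_v\}$. Call the resulting distribution $\mathcal D_i$. Let $f_{iv}$ be the expected $d_i$-cost of the parent edge of $v$ in $T\sim\mathcal D_i$, counted as zero when $v\notin T$. Then
$$\sum_{(i,v)}f_{iv}\le2L.\tag{3}$$

**Lemma 2**: Whichever trees are selected, the optimum $L'$ of (1) after the phase satisfies
$$L'\le\frac{\rho}{b}\sum_{(i,v)\text{ still open}}f_{iv}.$$

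**Proof**: Fix $i$ and a tree $T$ in the support of $\mathcal D_i$. A *branch* is a maximal connected set of targets $v$ of $T$ with $(i,v)$ open, together with their parent edges. Its top edge leads either to $r_i$ or to a target $u$ with $(i,u)$ closed.

In the first case, give the branch to vehicle $i$. In the second case, $u\in G_j$ for some $j\in N(i)$. Give the branch to $j$, and replace its top edge $uv$ by $r_jv$. The new residual cost of this edge is at most $w_j(u,v)\le\rho w_i(u,v)$. All other edges of the branch join targets. In both cases we obtain a tree at the root of the receiving vehicle, whose new residual cost is at most $\rho$ times the old cost of the branch.

Do this for all $i$ and $T$, giving each branch weight $\Pr_{\mathcal D_i}[T]/b$. Let $\hat y^j$ be the weighted sum of the incidence vectors of the branches given to $j$. Let $\xi_j(v)$ be the total weight of those that contain $v$. Then $\hat y^j(\delta(S))\ge\xi_j(v)$ for $v\in S\subseteq U$, and the total cost is at most the claimed bound.

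If $v$ is still unserved, all its pairs are open. Hence
$$\sum_j\xi_j(v)\ge\frac1b\sum_{i\in B_v}x_i(v)\ge1.$$
Scale these numbers down to sum to one, and remove the served targets by Lemma 1(a). The result is feasible for the new program. □

**Lemma 3**: Suppose the fleet has an $(a,b)$-rule and $\Lambda>0$ satisfies
$$2\gamma+\frac{2\rho e^{-\gamma a}}{b}\,\Lambda<\Lambda.\tag{4}$$
Then a deterministic algorithm, polynomial in the input size and $\gamma$, finds connected graphs $G_i\ni r_i$ that cover $V$ and have total cost at most $\Lambda L_0$. If the rule is exclusive, they form a spanning forest.

**Proof**: During a phase, let $J$ be the multiset of vehicles of the remaining steps. Define
$$\Phi=(\text{cost paid in this phase})+\sum_{j\in J}2\,d_j\cdot y^j+\frac{\Lambda\rho}{b}\sum_{(i,v)\text{ open}}f_{iv}\prod_{\substack{j\in J\\ j\in A_v\cap N(i)}}(1-x_j(v)).$$

Suppose the next step belongs to $j$ and its tree is drawn at random. Its expected cost is at most $2\,d_j\cdot y^j$. An open pair $(i,v)$ with $j\in A_v\cap N(i)$ stays open with probability at most $1-x_j(v)$, which is the factor removed from its product. No other term increases. So $\Phi$ does not increase in expectation, and we select a listed tree for which it does not increase.

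By (2) and (3), the initial value of $\Phi$ is at most $L$ times the left side of (4). By Lemma 2, its final value is at least the cost paid plus $\Lambda L'$. If $L>0$, we conclude that
$$(\text{cost paid})+\Lambda L'<\Lambda L.$$
In particular $L'<L$, so the phase serves at least one target.

If $L=0$ and $U\ne\emptyset$, then some root edge has positive value in (1), and its residual cost is zero. We add this edge in place of running a phase. By Lemma 1(a), the optimum stays zero.

After at most $|V|$ such operations every target is served. Summing the inequalities gives the cost bound. □

### C. Chains and bounded width

First consider a single $\rho$-chain. Let $\gamma=\gamma(\rho)$ be the least positive integer with $e^{\gamma-1}\ge2\rho\gamma^2$. Then $\gamma\ge5$ and
$$\gamma(\rho)=\ln\rho+2\ln\ln3\rho+O(1).$$
Given $x$, find the first vehicle in the chain at which the cumulative mass reaches $1-1/\gamma$. Let $A$ consist of this vehicle and its predecessors. Let $B$ consist of this vehicle and its successors. This is an exclusive $(1-1/\gamma,\,1/\gamma)$-rule, and
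$$2\rho e^{-\gamma a}/b=2\rho\gamma e^{1-\gamma}\le1/\gamma.$$
Thus (4) holds with $\Lambda=2\gamma+3$.

For $p$ chains, solve (1) once and assign each target to a chain on which it has mass at least $1/p$. Multiply all $y^i$ by $p$ and apply Lemma 1(a). This shows that the initial optima of the resulting single-chain instances sum to at most $pL_0$. Solving them separately gives a spanning forest of cost at most $p(2\gamma+3)L_0$. Doubling and shortcutting gives tours of cost at most $p(2\gamma+3)\cdot2L_0$.

Now suppose only that the $\rho$-width is at most $p$. Given $x$, let $A$ contain all vehicles and put
$$B=\{i:\ x(N(i))\ge1/(4p)\}.$$
Let $M$ be the mass outside $B$. Applying (F3) to the graph of comparable vehicles outside $B$ gives
$$\frac{M^2}{p}\le2\sum_{i\notin B}x_i\,x(N(i))\le\frac{M}{2p}.$$
Hence $M\le1/2$, and we have a $(1/(4p),\,1/2)$-rule.

Take $\gamma=4p\lceil\log_2 16\rho\rceil$. Then $2\rho e^{-\gamma a}/b\le1/4$, so (4) holds with $\Lambda=3\gamma$. The graphs from Lemma 3 may overlap. Assign each target to one graph containing it, then double each graph and shortcut it to its assigned targets. The resulting tours cost at most $6\gamma L_0$. Deleting an edge from each nontrivial tour gives a spanning forest. We have proved the following.

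**Theorem 1**: For given $p$ and $\rho$, metric HMSF and metric HTSP with any number of vehicles have deterministic polynomial-time algorithms with the following ratios.

(a) If a partition of the fleet into at most $p$ ordered $\rho$-chains is given, the ratio is
$$p\,(2\gamma(\rho)+3)=2p\,(\ln\rho+2\ln\ln3\rho+O(1)).$$

(b) If the $\rho$-width is at most $p$, the ratio is $24p\lceil\log_2 16\rho\rceil$.

### D. A covering problem with p coordinates

Fix integers $p,g\ge1$ and put
$$D=4p^2(g+1),\qquad M=p^2(g+1)D,\qquad \eta=\frac{e^{-g-4}}{D^2},\qquad s=\frac1{4(g+1)D^2M^2}.$$
From a 3-SAT formula, construct the label cover instance of (F4) with soundness $s$. Let $W$ be its set of left nodes.

A *test* $\tau=(e_1,\dots,e_D)$ is a sequence of edges, with repetition allowed, that have a common right end. Write $u_j$ for the left end of $e_j$. In a uniformly random test, each $u_j$ is uniform in $W$.

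A *site* is a pair $(\tau,z)$ with $z\in\{0,1,\dots,D\}^\Gamma$. Let $X$ be the set of sites. Under the distribution $\mu_\theta$, the coordinates of $z$ are independent. Each equals $0$ with probability $1-\theta$ and equals each nonzero value with probability $\theta/D$. Let $\nu$ be the average of $\mu_\theta$ over $\theta\in\{1/D,2/D,\dots,1\}$. Let $\lambda$ be the distribution on $X$ in which $\tau$ is uniform and, independently, $z\sim\nu$.

The indexed family $\mathcal S$ consists of the sets
$$S_{j,u,\sigma}=\{(\tau,z):\ u_j=u,\ z(\pi_{e_j}(\sigma))=j\}\qquad(1\le j\le D,\ u\in W,\ \sigma\in\Sigma).$$
Let $Q\subseteq X^p$ consist of the tuples $((\tau,z^1),\dots,(\tau,z^p))$ with a common test such that, for every $\beta\in\Gamma$, at least one $z^c(\beta)$ is nonzero. Finally put $t=D|W|$. For fixed $p$ and $g$, the construction takes polynomial time.

**Lemma 4**: If the formula is satisfiable, there are $t$ members of $\mathcal S$ whose union contains a coordinate of every tuple in $Q$.

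If it is unsatisfiable, let $\mathcal S_1,\dots,\mathcal S_p\subseteq\mathcal S$ and $P_1,\dots,P_p\subseteq X$ satisfy
$$\sum_c|\mathcal S_c|\le p^2gt,\qquad\sum_c\lambda(P_c)\le\eta.$$
Then some $(q_1,\dots,q_p)\in Q$ has $q_c\notin P_c\cup\bigcup\mathcal S_c$ for every $c$.

**Proof**: (completeness) Take a satisfying labeling and choose $S_{j,u,\sigma(u)}$ for all $j$ and $u$, where $\sigma(u)$ is the label of $u$. Given a tuple in $Q$, let $\beta$ be the label of the right end of its test. Some $z^c(\beta)$ equals a nonzero value $j$. Then $(\tau,z^c)\in S_{j,u_j,\sigma(u_j)}$.

(soundness) We choose a test, define a distribution on sites for each $c$, and then couple these distributions.

*Choosing a test.* Let $n_c(\tau)$ count the pairs $(j,\sigma)$ with $S_{j,u_j,\sigma}\in\mathcal S_c$, and put $n(\tau)=\sum_c n_c(\tau)$. The mean of $n(\tau)$ is $\sum_c|\mathcal S_c|/|W|\le p^2gD$. By Markov's inequality,
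$$\Pr[n(\tau)\le M]\ge\frac1{g+1}.$$

Let $\Sigma_j(u)$ be the set of labels $\sigma$ for which $S_{j,u,\sigma}$ belongs to some $\mathcal S_c$. A test *clashes* at positions $j\ne j'$ if $\pi_{e_j}(\Sigma_j(u_j))$ meets $\pi_{e_{j'}}(\Sigma_{j'}(u_{j'}))$.

Fix $j\ne j'$. Label each left node $u$ uniformly from $\Sigma_j(u)$. Independently, for each right node choose a random incident edge, with left end $u'$, and project a uniform label from $\Sigma_{j'}(u')$. Use an arbitrary label if a list is empty. The expected fraction of satisfied edges is at least
$$M^{-2}\Pr[\tau\text{ clashes at }j,j'\text{ and }n(\tau)\le M],$$
and it is at most $s$. So the probability that a test has $n(\tau)\le M$ and some clash is at most $D^2M^2s=1/(4(g+1))$.

Put $P_c^\tau=\{z:(\tau,z)\in P_c\}$. The probability that $\sum_c\nu(P_c^\tau)>D\eta$ is at most $1/D\le1/(4(g+1))$. We can therefore fix a test $\tau$ with no clash and with
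$$n(\tau)\le M,\qquad\sum_c\nu(P_c^\tau)\le D\eta.\tag{5}$$

*Choosing distributions.* Write $n_c=n_c(\tau)$ and define
$$\alpha_c=\frac{(n_c+1)^{-1}}{\sum_{c'}(n_{c'}+1)^{-1}},\qquad \theta_c=\min\Big\{1,\frac{\lceil D\alpha_c\rceil+1}{D}\Big\}.$$
Then $\sum_c\alpha_c=1$. The inequality between harmonic and arithmetic means gives
$$\alpha_c(n_c+1)\le(M+p)/p^2\le(g+1)D+1.$$
Since $\theta_c\le\alpha_c+2/D$ and $2M/D=D/2$, we get $\theta_cn_c\le(g+2)D$.

Let $E_c$ be the set of $z$ with $(\tau,z)\notin\bigcup\mathcal S_c$. Since there is no clash, $E_c$ is defined by forbidding a single nonzero value in each of at most $n_c$ coordinates. Hence
$$\mu_{\theta_c}(E_c)\ge\Big(1-\frac{\theta_c}{D}\Big)^{n_c}\ge\exp\Big(-\frac{\theta_cn_c}{D-1}\Big)\ge e^{-g-3}.$$
Let $\tilde\mu_c$ be $\mu_{\theta_c}$ conditioned on $E_c$. We have $\mu_{\theta_c}\le D\nu$ pointwise, so (5) gives
$$\sum_c\tilde\mu_c(P_c^\tau)\le e^{g+3}D^2\eta<1.\tag{6}$$

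*Coupling.* Each $\tilde\mu_c$ is a product distribution. Under it, a coordinate is nonzero with probability $\theta_c$ or $(\theta_c-\theta_c/D)/(1-\theta_c/D)$. This probability is $1$ if $\theta_c=1$, and otherwise it is at least $\theta_c-1/D$. In both cases it is at least $\alpha_c$.

For each $\beta\in\Gamma$, the probabilities of the $p$ events $z^c(\beta)\ne0$ thus sum to at least one. Represent these events by consecutive arcs on a circle of length one, and draw a uniform point of the circle. At least one of the events then occurs. Draw the nonzero values from their conditional distributions, and repeat independently for every $\beta$.

Now each $z^c$ has distribution $\tilde\mu_c$. The tuple always lies in $Q$, and $z^c\in E_c$ for every $c$. By (6), some outcome also has $z^c\notin P_c^\tau$ for every $c$. □

### E. The lower bound for chains

Fix $p\ge1$ and a rational $\rho\ge3$. Put
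$$g=\lfloor\ln\rho-4\ln\ln\rho-8\ln p-10\rfloor,\tag{7}$$
and suppose $g\ge1$. Take the construction of Part D and let $\kappa=t/(2g)$. Since $D\le4p^2\ln\rho$, we have $D^4e^{g+4}\le\rho$, and therefore
$$\rho\kappa\eta\ge\frac{D^2t}{2g}\ge8p^2gt.\tag{8}$$
For $S\in\mathcal S$ and a site $q$, put $\ell_S(q)=\kappa\lambda(q)$ if $q\in S$, and $\ell_S(q)=\rho\kappa\lambda(q)$ otherwise.

The instance has one vehicle $(c,S)$ for each $1\le c\le p$ and $S\in\mathcal S$. We call $c$ its *group*. The targets are $g$ copies of $Q$ and $pt$ further nodes called *hubs*. The costs of vehicle $(c,S)$ are the distances in the following auxiliary tree.

- A center $o$ is joined by edges of length 1 to nodes $o_0,o_1,\dots,o_g$.
- For $1\le m\le g$ and $q\in X$, a leaf $(m,q)$ is joined to $o_m$ by an edge of length $\ell_S(q)$.
- The root is placed at $o_0$, and all hubs are placed at $o$.
- Copy $m$ of the tuple $(q_1,\dots,q_p)$ is placed at the leaf $(m,q_c)$.

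Two vehicles in one group use the same tree and placement, and their edge lengths differ by a factor of at most $\rho$. So each group is a $\rho$-chain in any order.

**Lemma 5**: If the formula is satisfiable, some spanning forest costs at most $pt(g+2)$. Otherwise every spanning forest costs at least $ptg(2pg-1)$.

**Proof**: (completeness) Use the $t$ sets of Lemma 4 in every group, and give each of these $pt$ vehicles one hub. Joining the hubs to the roots costs $pt$.

Assign each site in the union of these sets to one chosen set containing it. For each tuple, choose a coordinate $q_c$ in the union, and give all copies of the tuple to $(c,S)$, where $S$ is the set assigned to $q_c$.

In each copy, a vehicle visits its targets by a path from its hub, taking targets at the same leaf consecutively. This costs at most $1+2\kappa\lambda(Z)$, where $Z$ is its set of sites. Within one group these sets are disjoint. So each copy costs at most $pt+2\kappa p=pt(1+1/g)$, and the total is at most $pt(g+2)$.

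(soundness) Root each tree of a spanning forest at its given root, and charge to copy $m$ the parent edges of the targets in that copy. Fix $m$. Let $\mathcal S_c$ consist of the sets $S$ for which $(c,S)$ serves a target in this copy. Let $P_c$ consist of the sites $q$ for which some $(c,S)$ with $q\notin S$ serves a target at $(m,q)$.

Every tuple is served, so Lemma 4 gives $\sum_c|\mathcal S_c|>p^2gt$ or $\sum_c\lambda(P_c)>\eta$.

In the first case, each vehicle present in the copy has a target there whose parent is outside the copy. This edge costs at least 1 if the parent is a hub, and at least 2 otherwise. The trees are disjoint, so at most $pt$ vehicles own a hub. The charge is therefore at least $2p^2gt-pt$.

In the second case, for each leaf that a vehicle uses, some target of that vehicle at the leaf has its parent elsewhere. This parent edge costs at least the length of the leaf edge. The charge is at least $\rho\kappa\eta\ge8p^2gt$ by (8).

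Summing over the $g$ copies proves the lemma. □

The gap in Lemma 5 is $g(2pg-1)/(g+2)>2p(g-3)$.

For HTSP, use one copy and no hubs. A satisfiable formula gives tours of total cost at most $4pt+2\kappa p=pt(4+1/g)$. Every nontrivial tour costs at least 4, so for an unsatisfiable formula the same two cases give cost at least $4p^2gt$. This gap exceeds $p(g-1)$.

The bound (7) is weak when $p$ is large compared with $\rho$. A product construction covers that range up to a constant factor. It suffices to treat HMSF, since the two optima differ by a factor of at most 2. For $p\le3$, use the bound for one group together with the trivial bound 1. For $p\ge4$, construct the hypergraph of (F5) from the formula. Write $\omega$ for its node weights and $e_c$ for the node of hyperedge $e$ in part $c$.

First take one vehicle per group and one target per hyperedge. Vehicle $c$ uses a star with its root at the center and a leg of length $\omega(u)$ ending at a node $o_u$, for each $u$ in part $c$. It places $e$ at $o_{e_c}$. The optimum equals the minimum vertex cover weight, so the gap is $p/4$. This suffices when $\rho$ is bounded by an absolute constant.

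For larger $\rho$, apply (7) and Part D to the same formula with $p=1$, so that $g\ge1$ and $Q\subseteq X$. Take vehicles $(c,S)$ and targets $(e,q_1,\dots,q_p)$ with all $q_c\in Q$. For vehicle $(c,S)$, extend the star of group $c$ by joining a leaf $(u,q)$ to $o_u$ with an edge of length $\omega(u)\ell_S(q)$, for all $u$ and all $q\in Q$. Place the target at $(e_c,q_c)$. Costs within a group again differ by a factor of at most $\rho$.

If the formula is satisfiable, take a vertex cover of weight at most $K$. At each of its nodes $u$, use the $t$ covering sets as in Lemma 5, with paths starting at the roots. This costs at most $\omega(u)(t+2\kappa)\le2t\,\omega(u)$, for a total of at most $2tK$.

If it is unsatisfiable, call $u$ *full* when at every leaf $(u,q)$ some vehicle of its group serves a target. The full nodes form a vertex cover. Indeed, if $e$ has no full node, then choosing an unused leaf $(e_c,q_c)$ for every $c$ gives an unserved target.

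Each tree of the forest costs at least the length of the subtree that it spans in its auxiliary tree. By Lemma 4 and (8), both with $p=1$, the leg and leaf edges at a full node $u$ contribute at least $\omega(u)\min\{gt,\rho\kappa\eta\}=\omega(u)gt$, summed over the vehicles. The total is at least $gt\,pK/4$. The gap is $pg/8=\Omega(p\log2\rho)$. This completes the proof of the next theorem.

**Theorem 2**: Fix an integer $p\ge1$ and a rational $\rho\ge1$. Consider metric instances with any number of vehicles, given in at most $p$ groups, in which the cost functions of one group are within a factor $\rho$ of each other. Unless P=NP, every polynomial-time algorithm for these instances has ratio at least:

(a) $2p\,(\ln\rho-4\ln\ln\rho-8\ln p-14)$ for HMSF, and half of this for HTSP, provided $\rho\ge3$;

(b) $\varepsilon_0\,p\ln2\rho$ for both problems, where $\varepsilon_0>0$ is an absolute constant.

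Together, Theorems 1 and 2 show that for fixed $p$ the approximation threshold of metric HMSF with $p$ given $\rho$-chains is $2p\ln\rho\pm O(\ln\ln\rho)$ as $\rho\to\infty$.

### F. Arbitrary ratio tables

Fix a ratio table $R$ and write $h=h(R)$. Among any $h+1$ indices, some ordered pair has $\rho_{ij}\le2^{h+1}$. Every instance obeying $R$ therefore has $2^{h+1}$-width at most $h$, and Theorem 1(b) gives ratio $O(h^2)$.

For the lower bound, use Part D with $p=1$ and regard it as a set cover instance on $Q$. By Lemma 4 with $P_1=\emptyset$, it is NP-hard to distinguish cover number at most $t$ from cover number greater than $gt$. We may assume that every element lies in some set, since otherwise the formula is recognizably unsatisfiable.

Give $S_{j,u,\sigma}$ the color $(j,\sigma)$. Sets of one color are disjoint, because a test determines $u_j$. By (F4) there is an absolute constant $C$ such that the number of colors is at most $(2g)^C$ and each set has at most $2^{(2g)^C}$ elements.

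Take $g=\lfloor h^{1/C}/2\rfloor$. We may assume $g\ge1$, since the claim is trivial for bounded $h$. There are then at most $h$ colors, and each set has at most $2^h$ elements.

Let $I$ be a set of $h$ indices with $\rho_{ij}>2^h$ for all distinct $i,j\in I$. Identify the colors with distinct members of $I$. For each $i\in I$, restrict the sets of color $i$, if there are any, to $Q$, and add singletons to obtain a partition of $Q$. Let $\chi_i(u,v)$ be 1 if $u$ and $v$ lie in different blocks of this partition, and 0 otherwise.

The targets are the elements of $Q$. For every vehicle $j$ of the table, define
$$w_j(u,v)=\max_{i\in I}\frac{\chi_i(u,v)}{\rho_{ij}},\qquad\text{where }1/\infty=0.$$
For $j\in I$, all root edges cost 1. For $j\notin I$, all root edges have one common cost, larger than $gt$ and larger than every cost between targets.

**Lemma 6**: This instance is metric and obeys $R$. Its HMSF optimum is at most $2t$ if the formula is satisfiable, and greater than $gt$ otherwise.

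**Proof**: A maximum of functions satisfying the triangle inequality also satisfies it. For $j\in I$, the cost $w_j(u,v)$ equals 1 between different blocks of partition $j$ and is at most $2^{-h}$ within a block. So for every vehicle the root edges have equal cost, no smaller than any other cost, and the triangle inequality extends to the root.

If $\rho_{ij}$ and $\rho_{jl}$ are finite, then $1/\rho_{ij}\le\rho_{jl}/\rho_{il}$. Terms with $\rho_{ij}=\infty$ vanish. Hence $w_j\le\rho_{jl}w_l$ between targets whenever $\rho_{jl}$ is finite.

(completeness) Take a cover by $t$ sets and assign each element to one of them. For a set of color $j$, connect its assigned elements by a path from $r_j$. Each path costs at most $1+2^h2^{-h}=2$.

(soundness) Using a vehicle outside $I$ costs more than $gt$. A tree of a vehicle $j\in I$ enters each block that it meets by an edge of cost 1. If only such vehicles are used, the blocks met cover $Q$. Each block is contained in a set of $\mathcal S$, so there are more than $gt$ of them. □

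The gap is $g/2$ for HMSF and at least $g/4$ for HTSP. We obtain the classification.

**Theorem 3**: There is an absolute constant $\varepsilon_1>0$ with the following property. For every ratio table $R$, metric HMSF and metric HTSP on instances obeying $R$ have polynomial-time algorithms with ratio $O(h(R)^2)$. Unless P=NP, neither has one with ratio below $\varepsilon_1h(R)^{\varepsilon_1}$.

The algorithm needs only an upper bound on $h(R)$, so one algorithm serves all tables that satisfy a given bound.

**Corollary 1**: Assume P≠NP, and let $\mathcal R$ be any family of ratio tables. For metric HMSF, and likewise for metric HTSP, the following are equivalent.

1. The instances obeying a table in $\mathcal R$ admit a polynomial-time constant-factor approximation.
2. The parameter $h$ is bounded on $\mathcal R$.
3. There are constants $p,\rho$ such that, in every table of $\mathcal R$, any $p+1$ indices include distinct $i,j$ with $\rho_{ij}\le\rho$.

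**Proof**: Theorem 3 gives the equivalence of 1 and 2. If $h\le H$ on $\mathcal R$, then 3 holds with $p=H$ and $\rho=2^{H+1}$. Conversely, 3 implies $h\le\max\{p,\log_2\rho\}$. □

## IV. CONCLUSION

For metric heterogeneous forests and tours, departing from monotonicity by a factor $\rho$ costs only a factor of order $\log2\rho$ in the approximation ratio, while the number of chains enters linearly. Both dependences are optimal unless P=NP. For forests with a fixed number of chains, the leading constant is also determined. Among classes defined by pairwise ratio bounds, bounded $\rho$-width for some constant $\rho$ is exactly the condition for a constant ratio.

Several quantitative questions remain. For tours, the coefficient of $p\ln\rho$ is only shown to lie between 1 and 2. For an individual ratio table, the bounds of Theorem 3 differ polynomially. Our constants are also weak for small parameters: for a monotone fleet, Theorem 1 gives 13, whereas [6] gives 2 for tours. The best ratio for two unrelated cost functions is not determined here.
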